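# How often can inhibition switch between divisive and subtractive along a passive dendrite? Sharp bounds in a model with somatic A-type current

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibition may scale a neuron's responses (a *divisive* effect) or abolish its responses to infrequent inputs (a *subtractive* effect). Goldwyn, Slabe, Travers and Terman showed that a somatic A-type potassium current, $I_A$, selects between these modes. In their simulations, moving an excitatory synapse outward along a passive dendrite produced one switch, from divisive to subtractive. We determine how many switches are possible.

We analyze a reduced model with current-based excitation, periodic inhibition, and a fast, high-conductance soma in which $I_A$ starts to inactivate as soon as an input occurs. A site is divisive if an isolated input there can evoke a spike. If no component of inactivation is faster than the dendritic membrane, there is at most one switch along any outward path of any tree. For impulsive inputs to a uniform semi-infinite cable, $k$ faster components allow at most $2k+1$ switches, and *every* choice of $2k+1$ switch positions can be realized. With a suitably tapered dendrite and a brief synapse, one fast component gives arbitrarily many switches.

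On the nine-compartment dendrite of the original study, the ordering of the sites can be completely reversed, and the best possible distal advantage in synaptic strength is a factor of about $1.514$. All of the constructions persist, at finitely many prescribed sites, in Hodgkin–Huxley-type models with large conductances and steep gating curves.

## Author summary

A synaptic input weakens as it travels along a passive dendrite, so distant inputs should be the easiest to silence. But a distant input also lasts longer, and it can outlast a potassium current that shuts itself off. We work out the limits of this competition in an idealized neuron. Channels located only in the cell body can divide a featureless dendrite into bands, with inhibition silencing isolated inputs in every other band. Each fast time scale in the channels permits one more responsive band.

## Introduction

Divisive inhibition adjusts the gain of a neuron, whereas subtractive inhibition changes which inputs it reports [1]. Goldwyn et al. [2] found that $I_A$ can switch a model neuron between these modes. Their analysis rests on a simple test. Inhibition is divisive if an isolated excitatory event can evoke a spike at some phase of the inhibitory cycle, and subtractive otherwise.

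They also placed excitation on a passive dendrite, keeping inhibition and all voltage-gated currents in the soma. The A-conductance needed for subtraction fell as the synapse moved outward. They attributed this to the smaller and slower potentials produced by distal synapses. In this picture a dendrite has two zones, a divisive one near the soma and a subtractive one beyond it.

Here we ask how much spatial structure this mechanism can produce. The answer depends on inactivation, which had a single time constant of 150 ms in [2]. A-type channels of the Kv4 family inactivate with several time constants, and can do so from closed states [3]. In a reduced model, we find that the relevant quantity is the number $k$ of inactivation time constants shorter than the membrane time constant.

For $k=0$, the two-zone picture holds on every tree (Theorem 1). For impulsive inputs to a uniform cable there are at most $2k+1$ switches, and they can be placed anywhere (Theorems 2 and 3). Taper removes this limit (Theorem 4). We also find a sharp bound on the advantage of a distal synapse (Theorem 5), and carry the constructions over to conductance-based neurons (Theorem 6).

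## Materials and methods

### Passive dendrite

A dendrite is a finite tree of compartments attached to the soma. Compartments have capacitances $C_j$, axial conductances $\kappa_{ij}$, and a common membrane time constant $\tau_m$, which is our unit of time. An excitatory event at time $0$ injects a current $I(t)\ge0$ at site $x$. If the soma is held at a fixed voltage, the resulting current into it is

$$J_x=G_x*I,\qquad G_x(t)=e^{-t}p_x(t). \tag{1}$$

Here $p_x$ is the density of the time taken to reach the soma by a random walk that starts at $x$ and jumps from $i$ to $j$ at rate $\kappa_{ij}/C_i$. Indeed, the compartmental charges obey the forward equation of this walk, with killing at rate one (compare [4]).

We say that $y$ lies *beyond* $x$ if the path from $y$ to the soma passes through $x$. The strong Markov property then gives

$$G_y=K*G_x,\qquad K\ge0,\qquad \int_0^\infty e^{s}K(s)\,ds=1. \tag{2}$$

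We also consider the *uniform cable* $x>0$, with distance measured in length constants and an impulsive input of charge $Q$. Eq 2 still holds, and

$$J_x(t)=\frac{Qx}{2\sqrt\pi\,t^{3/2}}\,e^{-t-x^2/4t}\le\frac{Q}{x^2}. \tag{3}$$

The inequality follows by dropping $e^{-t}$ and maximizing, at $t=x^2/6$.

### Reduced model of the soma

As in [2], the inhibitory gate $s_I$ resets to one with period $P$ and decays at rate $\beta_I$. Its infimum is $\sigma_*=e^{-\beta_IP}$. We make three idealizations:

1. The soma is fast and acts as a sink for dendritic current. It fires when $J_x$ exceeds the outward current at threshold.
2. Activation of $I_A$ is instantaneous.
3. Inactivation begins as soon as any synaptic current reaches the soma. By Eq 1, this happens immediately after the event.

Let the components of $I_A$ inactivate at rates $\gamma_i=\tau_m/\tau_{b,i}$ and initially carry currents $c_i>0$ at threshold. Let $c_0>0$ be the inhibitory current at threshold when $s_I=\sigma_*$. A spike occurs if, for some $t>0$,

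$$J_x(t)>c_0\,s_I(t)/\sigma_*+\sum_i c_ie^{-\gamma_it}.$$

Define the *barrier*

$$B(t)=c_0+\sum_i c_ie^{-\gamma_it}. \tag{4}$$

If $J_x(t)>B(t)$ for some $t$, the event succeeds on an interval of inhibitory phases. Otherwise it fails at every phase. Following the test in [2], we call $x$ **divisive** in the first case and **subtractive** in the second. Currents from separate events add, so a subtractive site still responds to a large enough burst.

A *switch* is a boundary between the two kinds of site. A component is **fast** if $\gamma_i>1$. Removing inhibition means setting $c_0=0$.

### Conductance-based model

We also study a soma that is coupled to the dendrite in both directions, through the axial current $I_{Ax}$:

$$CV'=-g_L(V-V_L)-g_Is_IV-a^3\sum_i g_ib_iV-g_Kn^4V-g_{Na}m_\infty(V)^3(1-n)(V-4)+I_{Ax}, \tag{5}$$

$$\tau_aa'=a_\infty(V)-a,\qquad b_i'=\gamma_i\,(b_\infty(V)-b_i),\qquad \tau_nn'=n_\infty(V)-n.$$

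The steady-state curves are smooth, with values in $(0,1)$. The curve $b_\infty$ is decreasing and the others are increasing. Voltage is scaled so that potassium and inhibitory currents reverse at $0$ and sodium current reverses at $4$. All leak currents reverse at $V_L\in[0,1/2)$, so voltages remain nonnegative. A *spike* is an upstroke that reaches $V=2$.

These are the somatic currents of [2], with several components of $I_A$ allowed. We have equated two nearby reversal potentials, made $\tau_n$ constant, and treated excitation as a current. The results below concern the reduced model unless stated otherwise.

## Results

### An example with a second divisive band

Take the uniform cable with $Q=2\sqrt\pi$ and $B(t)=0.1+12e^{-4t}$. This is a single A-current with, for instance, $\tau_b=5$ ms and $\tau_m=20$ ms.

The sites $x=0.2$ and $x=1.5$ are divisive, because $J_{0.2}(0.01)>72>B(0)$ and $J_{1.5}(1.1)>0.25>B(1.1)$. The site $x=6$ is subtractive by Eq 3. The intermediate site $x=0.7$ is also subtractive:

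- On $(0,0.9]$, the function $e^{4t}J_{0.7}$ has one interior local maximum, near $t=0.103$. Its values there and at $t=0.9$ are below $11$.
- On $[0.9,2]$, we have $e^{2t}J_{0.7}\le0.7\,t^{-3/2}e^t<2.1$, whereas $e^{2t}B\ge2\sqrt{1.2}>2.1$.
- For $t\ge2$, we have $J_{0.7}<0.04$.

Thus inhibition silences a synapse while sparing an identical one more than twice as far away.

### Slow inactivation allows only one switch

**Theorem 1.** *Suppose no component is fast. On any dendrite and for any synaptic waveform, every site beyond a subtractive site is subtractive.*

*Proof.* The function $e^tB(t)$ is nondecreasing, so $B(t-s)\le e^sB(t)$. If $J_x\le B$ and $y$ lies beyond $x$, then Eq 2 gives

$$J_y(t)\le\int_0^tK(s)B(t-s)\,ds\le B(t).\qquad\square$$

The parameters of [2] give $\gamma=1/15$, well within this regime.

### On a uniform cable, $k$ fast components allow at most $2k+1$ switches

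**The envelope of the synaptic currents:** We rewrite Eq 3 as

$$J_x(t)=M(t)\,\chi\!\left(\frac{x}{\sqrt{2t}}\right),\qquad \chi(u)=ue^{(1-u^2)/2},$$

where, with $q=Q/\sqrt{2\pi e}$,

$$M(t)=q\,\frac{e^{-t}}{t}=q\int_1^\infty e^{-\gamma t}\,d\gamma. \tag{6}$$

The function $\chi$ increases from $0$ to $\chi(1)=1$ and then decreases to $0$. Hence $M(t)$ is the largest current that any site delivers at time $t$, and it comes from the site $\sqrt{2t}$.

Eq 6 is the key to the analysis. The envelope has the form of an A-current whose inactivation rates are spread uniformly over exactly the fast range $\gamma>1$.

Let $\chi_-\le1\le\chi_+$ be the two inverse branches of $\chi$. Whenever $B(t)\le M(t)$, put

$$x_\pm(t)=\sqrt{2t}\;\chi_\pm\big(B(t)/M(t)\big).$$

The set of divisive sites is then

$$D=\bigcup_{t:\,M(t)>B(t)}\big(x_-(t),x_+(t)\big). \tag{7}$$

**Counting crossings:**

**Lemma 1.** *If at most $k$ components are fast, then $M-B$ has at most $2k+1$ zeros in $(0,\infty)$, counted with multiplicity.*

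*Proof.* Apply the operator

$$\mathcal L=\Big(\frac{d}{dt}+1\Big)\prod_{\gamma_i>1}\Big(\frac d{dt}+\gamma_i\Big)^2.$$

It multiplies $e^{-\gamma t}$ by $(1-\gamma)\prod_{\gamma_i>1}(\gamma_i-\gamma)^2$. It therefore annihilates the fast terms of $B$ and leaves the others nonnegative. By Eq 6, $\mathcal LM<0$. Thus $\mathcal L(M-B)$ has no zeros.

Since $f'+\gamma f=e^{-\gamma t}(e^{\gamma t}f)'$, Rolle's theorem shows that each first-order factor lowers the number of zeros by at most one. There are at most $2k+1$ factors. $\square$

**Theorem 2.** *For impulsive inputs to the uniform cable, an A-current with $k$ fast components and any finite number of other components produces at most $k+1$ divisive bands and at most $2k+1$ switches.*

*Proof.* We have $M>B$ for small $t$ and $M<B$ for large $t$. If $\{M>B\}$ has $r$ components, their endpoints supply at least $2r-1$ zeros, since a shared endpoint is a multiple zero. Lemma 1 gives $r\le k+1$.

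Each interval in Eq 7 contains $\sqrt{2t}$, so each component of $\{M>B\}$ contributes a single interval to $D$. The first of these has left endpoint $0$, which is not a switch. $\square$

### The switches can be placed anywhere

**Theorem 3.** *Fix $Q>0$ and any positions $0<x_1<\dots<x_{2k+1}$ on the uniform cable. There is a barrier with exactly $k$ components, all fast, for which*

$$D=(0,x_1)\cup(x_2,x_3)\cup\dots\cup(x_{2k},x_{2k+1}).$$

*If inhibition is removed, an isolated event at any site evokes a spike.*

We first prescribe the times at which $B$ crosses $M$. We then adjust those times to obtain the required positions.

**Prescribing the crossing times:** Continuous functions $u_0,\dots,u_{2k}$ on $[0,1]$ form a *Chebyshev system* if no nontrivial linear combination has more than $2k$ zeros. We use the Markov–Krein theorem on upper principal representations [5, Chapter II]. For such a system and any finite positive measure with infinite support, there is a positive measure that gives the same integrals to all the $u_i$ and consists of exactly $k$ atoms in $(0,1)$ and one atom at $1$.

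**Lemma 2.** *Let $0<t_1<t_2\le t_3<t_4\le t_5<\dots<t_{2k}\le t_{2k+1}$. There is a barrier with exactly $k$ components, all fast, such that the zeros of $M-B$ are precisely these points, with multiplicity. Its parameters depend continuously on the $t_i$.*

*Proof.* Write $e_i=t_i-t_1$. On $0\le\xi\le1$, consider the functions

$$1,\qquad \xi^{e_{2j}},\qquad \frac{\xi^{e_{2j+1}}-\xi^{e_{2j}}}{e_{2j+1}-e_{2j}}\qquad(j=1,\dots,k).$$

When the exponents coincide, the quotient means $\xi^{e_{2j}}\log\xi$. These functions are jointly continuous in $\xi$ and the $t_i$.

They form a Chebyshev system. In the variable $\log\xi$, a nontrivial combination is an exponential polynomial with $2k+1$ terms, so Rolle's theorem allows at most $2k$ real zeros. If it also vanishes at $\xi=0$, its constant term is absent and it has at most $2k-1$ other zeros.

Apply the Markov–Krein theorem to the measure $q\,\xi^{t_1-1}d\xi$ on $(0,1/e)$, under which $\xi^{t-t_1}$ has integral $M(t)$. Call the resulting atomic measure $\nu$, and set

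$$B(t)=\int\xi^{t-t_1}\,d\nu(\xi).$$

This has the form of Eq 4: the atom at $1$ supplies $c_0$, and an atom at $\xi_i$ supplies the rate $\gamma_i=-\log\xi_i$. The function $M-B$ has the prescribed $2k+1$ zeros. By Lemma 1, all $k$ components must be fast and there are no further zeros.

For continuity, note that $\nu$ is the only measure with the required integrals and at most $k$ support points other than $1$. The difference of two such measures is supported on at most $2k+1$ points. A Chebyshev system can interpolate arbitrary values there, so the difference vanishes.

Now let the nodes converge to another admissible set. The measures have bounded mass $M(t_1)$. Every weak limit has at most $k$ support points other than $1$ and has the limiting integrals, so it is the measure $\nu$ of the limiting nodes. That measure has exactly $k$ interior atoms, so the individual atoms and weights converge. $\square$

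**From crossing times to positions:**

*Proof of Theorem 3.* Set $\Lambda=2e^{x_1^2/4}$. Let $\mathcal Z$ be the compact convex set of vectors $z$ with

$$x_1/\Lambda\le z_1\le x_1,\qquad x_{2j}\le z_{2j}\le z_{2j+1}\le x_{2j+1}\quad(j=1,\dots,k).$$

For $z\in\mathcal Z$, apply Lemma 2 with $t_i=z_i^2/2$. Because $M-B$ is positive near $0$, it is positive exactly on $(0,t_1)$ and the intervals $(t_{2j},t_{2j+1})$. Define

$$R_0=\sup_{(0,t_1]}x_+,\qquad L_j=\min_{[t_{2j},t_{2j+1}]}x_-,\qquad R_j=\max_{[t_{2j},t_{2j+1}]}x_+.$$

By Eq 7, $D=(0,R_0)\cup\bigcup_j(L_j,R_j)$.

The functions $L_j$ and $R_j$, $j\ge1$, are continuous in $z$ by Lemma 2. On $(0,t_1]$ we have $B(t)\ge B(t_1)=M(t_1)$, so $B(t)/M(t)\ge tM(t_1)/q$. Hence $x_+(t)=O(\sqrt{t\log(1/t)})$ as $t\to0$, uniformly on $\mathcal Z$, and $R_0$ is also continuous.

For $t\le t_1$, Eq 3 gives $Q/x_+(t)^2\ge B(t)\ge M(t_1)$. Together with $x_+(t_1)=z_1$, this yields

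$$z_1\le R_0\le\Lambda z_1.$$

Let $\ell_j=z_{2j}-L_j\ge0$ and $r_j=R_j-z_{2j+1}\ge0$ be the amounts by which band $j$ overhangs its nodes. Put $w_j=x_{2j+1}-x_{2j}$ and $\theta_j=w_j/\max(w_j,\ell_j+r_j)$. The map

$$z_1\mapsto \frac{x_1z_1}{R_0},\qquad z_{2j}\mapsto x_{2j}+\theta_j\ell_j,\qquad z_{2j+1}\mapsto x_{2j+1}-\theta_jr_j$$

sends $\mathcal Z$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $R_0=x_1$.

Suppose that $\ell_j+r_j\ge w_j$ at this fixed point. Then $z_{2j}=z_{2j+1}$. The interval defining $L_j$ and $R_j$ is a single point at which $B=M$, so $\ell_j=r_j=0$, a contradiction. Therefore $\theta_j=1$, which gives $L_j=x_{2j}$ and $R_j=x_{2j+1}$.

Finally, $J_x(t)$ decays like $t^{-3/2}e^{-t}$ and every $\gamma_i$ exceeds one. Thus $J_x>B-c_0$ for large $t$, and every site responds when inhibition is removed. $\square$

### With taper, one fast component gives any number of switches

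We now return to a single inactivation gate, as in [2], and vary the dendrite.

**Theorem 4.** *Fix any $\gamma>1$ and any integer $r\ge1$. There are an unbranched dendrite, a synaptic current $\beta e^{-\beta t}$, and a barrier $c_0+c_1e^{-\gamma t}$ for which $2r$ sites, listed outward, are alternately divisive and subtractive. All of them respond if inhibition is removed.*

*Proof.* Let $\mu=\gamma-1$. Given positive numbers $d_0,d_1,\dots$, set $\beta=\gamma+1/d_0$ and $\lambda_j=\mu+1/d_j$. Take $C_j=\eta^j$ and $\kappa_{j-1,j}=\lambda_j\eta^j$, where the soma has index $0$. The walk jumps inward from $j$ at rate $\lambda_j$ and outward at rate $\eta\lambda_{j+1}$.

In the limit $\eta=0$, the function $e^{\gamma t}J_j(t)$ is $Z_j$ times the density of a sum of independent exponential variables with means $d_0,\dots,d_j$. This factor and the standard deviation of the sum are

$$Z_j=(1+\gamma d_0)\prod_{i=1}^j(1+\mu d_i),\qquad \Delta_j=\Big(\sum_{i=0}^jd_i^2\Big)^{1/2}.$$

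The density is log-concave. The maximum of a log-concave density with standard deviation $\Delta$ lies between $1/(\sqrt{12}\,\Delta)$ and $1/\Delta$ [6]. With $\rho_j=Z_j/\Delta_j$, we obtain

$$\rho_j/\sqrt{12}\le\sup_te^{\gamma t}J_j(t)\le\rho_j. \tag{8}$$

Start from $d_0=66^{-r}/\mu$ and perform the following two steps $r$ times.

- *Delay the input.* Append compartments with a common small $d\le1/\mu$ until $\rho$ first reaches $8\rho_0$. This takes $O(1/d)$ compartments and adds $O(d)$ to $\Delta^2$. Choose $d$ so that $\Delta$ at most doubles. Each compartment at most doubles $\rho$, so the final value is at most $16\rho_0$.
- *Disperse the input.* Append one compartment with $d=32\Delta$. Provided $\mu d\le1$, this at most doubles $Z$ and multiplies $\Delta$ by a factor between $32$ and $33$. Hence $\rho\le\rho_0$.

Each round multiplies $\Delta$ by at most $66$, so the choice of $d_0$ ensures that $\mu d\le1$ throughout.

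Mark the last compartment of every step. The suprema in Eq 8 at the marked sites are alternately above $2\rho_0$ and at most $\rho_0$. At $\eta=0$, all decay rates $\beta$ and $1+\lambda_j$ exceed $\gamma$. Thus $e^{\gamma t}J_j$ converges uniformly in $t$ as $\eta\to0$. Take $c_1=3\rho_0/2$, then $\eta>0$ small, and then $c_0>0$ small. The quantity $\sup_t(J_j-B)$ is now alternately positive and negative at the marked sites.

Finally, append a terminal compartment with inward jump rate $\lambda<\mu$. As its capacitance tends to zero, each $J_j$ converges uniformly to its previous value, so a small capacitance preserves these signs. The walk visits this compartment with positive probability, so $p_j$ is not $O(e^{-\mu t})$. Hence $J_j(t)>c_1e^{-\gamma t}$ for some $t$, and every marked site responds without inhibition. $\square$

For a single gate, Theorems 1 and 4 give an exact criterion. The two-zone picture holds for all dendrites, synapses and conductance levels if and only if $\tau_b\ge\tau_m$.

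### A sharp bound on the advantage of a distal synapse

Let $I(t)=Ae^{-\beta t}$, with $\beta$ smaller than the slowest decay rate of the dendrite when the soma is clamped. Define

$$H_x=\int_0^\infty e^{\beta t}G_x(t)\,dt.$$

**Theorem 5.**

*(a) Let $y$ lie beyond $x$. If amplitude $A$ at $y$ evokes a spike, then so does amplitude $AH_y/H_x$ at $x$, from the same initial state and phase. This holds in the reduced model. It also holds in Eq 5, for all parameter values, when $a=a_\infty(V)$ and $n$ is held fixed.*

*(b) In the reduced model, let $A_x^*$ be the amplitude above which $x$ is divisive. For any $\gamma>\beta$, there is a sequence of barriers $c_0+c_1e^{-\gamma t}$ along which $A_x^*/A_y^*\to H_y/H_x$ for all sites $x,y$.*

*Proof.* (a) By Eq 2, $\int e^{\beta s}K(s)\,ds=H_y/H_x$. Thus $K*I\le(H_y/H_x)I$, and so $J_y\le(H_y/H_x)J_x$ at all times. This settles the reduced model.

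For Eq 5, subtract the clamped synaptic response from the dendritic voltages and call the remainder $U$. The equations for $(V,U,-b_1,-b_2,\dots)$ depend on the synapse only through an additive term $J(t)$ in the equation for $V$. All off-diagonal Jacobian entries are nonnegative, since $V\ge0$ and $b_\infty$ is decreasing. By Kamke's comparison theorem [7], a larger $J$ gives a larger $V$ at all times.

(b) Write $J_x(t)=Ae^{-\beta t}W_x(t)$, where $W_x(t)=\int_0^te^{\beta s}G_x(s)\,ds$ increases to $H_x$. Choose $c_0=e^{-\beta T}$ and $c_1=e^{(\gamma-\beta)T}$. Then

$$A_x^*=\inf_{t>0}\frac{\psi(t-T)}{W_x(t)},\qquad \psi(s)=e^{\beta s}+e^{-(\gamma-\beta)s}.$$

Let $s_0$ minimize $\psi$. The infimum is at least $\psi(s_0)/H_x$. Evaluating at $t=T+s_0$ shows that it tends to this value as $T\to\infty$. $\square$

In (b), every site responds without inhibition because $\gamma>\beta$. If $\beta\le1$, then Eq 2 gives $H_y\le H_x$. Reversal therefore requires that the synapse, too, be faster than the membrane.

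**The dendrite of Goldwyn et al.:** The chain in [2] has nine compartments and $\tau_m=10$ ms. In our units its jump rates are $100$ and $\beta=2$. Its slowest decay rate is $1+400\sin^2(\pi/38)>2$. The $H_j$ satisfy

$$100\,(2H_j-H_{j-1}-H_{j+1})=H_j,\qquad H_0=1,\quad H_{10}=H_9.$$

With $\alpha=\arccos0.995$, the solution is

$$H_j=\frac{\cos((9.5-j)\alpha)}{\cos(9.5\alpha)},\qquad \frac{H_9}{H_1}\approx1.514.$$

This sequence is strictly increasing. For any $\tau_b<5$ ms, Theorem 5(b) therefore gives a barrier with $A_1^*>\dots>A_9^*$. At intermediate amplitudes, the *proximal* sites are subtractive and the *distal* sites are divisive. By Theorem 5(a), no barrier makes $A_1^*/A_9^*$ exceed $H_9/H_1$.

### Results for the conductance-based model

We now derive the reduced model from Eq 5. Fix a finite dendrite, a site, an exponential synaptic current $I$, and a barrier $B$. The corresponding $J$ is bounded, continuous, and positive for $t>0$. Also fix $C,g_L,\tau_n>0$, the leak reversal $V_L$, and the activation curve $a_\infty$.

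For small $\varepsilon>0$, inject the current $I/\varepsilon$ and set

$$g_I=\frac{c_0}{\sigma_*\varepsilon},\qquad g_i=\frac{c_i}{a_\infty(1)^3\varepsilon},\qquad g_{Na}=g_K=\varepsilon^{-2},\qquad\tau_a=\varepsilon^2,$$

$$m_\infty(V)=n_\infty(V)=\frac1{1+e^{(1-V)/\varepsilon}},\qquad b_\infty(V)=\frac1{1+e^{(V-\sqrt\varepsilon)/\varepsilon}}.$$

Without excitation, the box in which voltages lie in $[0,1/2]$ and gates lie in $[0,1]$ is forward invariant for small $\varepsilon$. It therefore contains a periodic solution. We say that the neuron is *at rest* if it has remained in this box, unexcited, for all $t\le0$.

**Lemma 3.** *For all sufficiently small $\varepsilon$, the following hold for a neuron at rest.*

*(i) If $c_0>0$ and $\sup_{t>0}(J-B)<0$, then $V$ stays below $1$ for every inhibitory phase.*

*(ii) If $c_0\ge0$ and $J(t_*)>B(t_*)$ for some $t_*>0$, then a spike occurs on an interval of phases that does not depend on $\varepsilon$.*

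*Proof.* While $0\le V\le2$, each dendritic voltage is the clamped synaptic response plus a remainder in $[0,2]$. Hence $I_{Ax}=J/\varepsilon+O(1)$, and Eq 5 becomes

$$\varepsilon CV'=J-\Big[\frac{c_0s_I}{\sigma_*}+\frac{a^3}{a_\infty(1)^3}\sum_ic_ib_i\Big]V+\frac{m_\infty^3(1-n)(4-V)-n^4V}{\varepsilon}+O(\varepsilon). \tag{9}$$

We use the fact that each gate is a weighted average of past values of its steady-state function.

(i) Until $V$ reaches $1-\sqrt\varepsilon$, the terms involving $m_\infty$ and $n$ are exponentially small. At rest, $\varepsilon CV'\le-c_0V+O(\varepsilon)$. Thus $V=O(\varepsilon)$ for $t\le0$, and $b_i(0)=1-o(1)$. Afterward, $b_i(t)\ge b_i(0)e^{-\gamma_it}$. Also, $V'=O(1/\varepsilon)$ implies $a=a_\infty(V)+O(\varepsilon)$.

At a first time with $V=1-\sqrt\varepsilon$, the left derivative would therefore satisfy

$$\varepsilon CV'\le J-B+o(1)<0,$$

with an error uniform in time and phase. This is impossible.

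(ii) Define $V_*\in(1/2,1)$ by $m_\infty(V_*)=\varepsilon^{2/7}$. Until $V$ first reaches $V_*$, we have $n\le\varepsilon^{2/7}$. For a further time $2C\varepsilon$, we have $n\le2\varepsilon^{2/7}$. During that time, for $V\in[V_*,2]$, the sodium term in Eq 9 is at least $\varepsilon^{-1/7}$ and all other terms are bounded. Thus $\varepsilon CV'>1$ and a spike follows. It remains to show that $V$ reaches $V_*$.

Choose $\delta>0$, with $2\delta<\min(t_*,P)$, so small that

$$J(t)\ge c_0e^{2\beta_I\delta}+\sum_ic_ie^{-\gamma_i(t-2\delta)}+\delta\qquad\text{on }[t_*,t_*+\delta]. \tag{10}$$

Consider the phases for which an inhibitory event falls in $(t_*+\delta,t_*+2\delta)$. For these, $s_I\le\sigma_*e^{2\beta_I\delta}$ on $[t_*,t_*+\delta]$.

Suppose that $V<V_*$ up to time $t_*+\delta$. Then $a\le a_\infty(1)$ and $n^4/\varepsilon=o(1)$, so

$$\varepsilon CV'\ge J-\Big[\frac{c_0s_I}{\sigma_*}+\sum_ic_ib_i\Big]V-o(1). \tag{11}$$

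On $[\delta,t_*+\delta]$, the bracket is bounded and $J$ has a positive minimum. Hence $V$ exceeds a positive constant, independent of $\varepsilon$, throughout $[2\delta,t_*+\delta]$. On that interval $b_\infty(V)=o(1)$, so $b_i\le e^{-\gamma_i(t-2\delta)}+o(1)$.

Eqs 10 and 11 now give $\varepsilon CV'\ge\delta/2$ on $[t_*,t_*+\delta]$. For small $\varepsilon$, this contradicts $0\le V<1$. $\square$

The same proof applies when $a=a_\infty(V)$ and $n\equiv0$. The bound in Theorem 5(a) is therefore sharp for that class of conductance-based neurons too.

**Theorem 6.** *Label finitely many positive distances as divisive or subtractive, in any way. Let $k$ be the number of times, going outward, that a subtractive label is followed by a divisive one. For every sufficiently small $h$, there is a neuron of the form of Eq 5 with $k$ inactivation components, a chain of identical compartments of length $h$, and one exponential synaptic current, that has the following properties. At the compartment containing each labeled distance, an event delivered to the resting neuron*

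- *evokes a spike on an interval of inhibitory phases if the label is divisive;*
- *evokes no spike at any phase if the label is subtractive;*
- *evokes a spike in either case if $g_I=0$.*

*The alternating sites of Theorem 4, and the reversed ordering on the nine-compartment dendrite, are realized by Eq 5 in the same sense.*

*Proof.* Place a switch between each pair of consecutive distances with different labels. Add one before the first distance if it is subtractive, and one after the last if it is divisive. Theorem 3 realizes these $2k+1$ switches.

The subtractive distances lie outside the closure of $D$. At these distances $J_x(t)<B(t)$ for every $t$, since equality would put $x$ in $(0,R_0]$ or in some $[L_j,R_j]$. Because $J_x$ vanishes as $t\to0$ and $t\to\infty$, we have $\sup_t(J_x-B)<0$. All the required inequalities are thus strict, and they survive uniformly small changes in $J_x$.

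Now take $N=\lceil h^{-2}\rceil$ compartments with capacitance $h$ and axial conductance $1/h$. Inject $Q\beta e^{-\beta t}$ at $j=\lceil x/h\rceil$. Solving the linear recurrence for the chain gives the Fourier transform

$$\widehat J_j(\omega)=\frac{Q\beta}{\beta+i\omega}\,\frac{\cosh((N+\frac12-j)\zeta)}{\cosh((N+\frac12)\zeta)},\qquad \zeta=2\operatorname{arsinh}\Big(\frac h2\sqrt{1+i\omega}\Big).$$

As $h\to0$ and $\beta\to\infty$, this tends pointwise to $Qe^{-x\sqrt{1+i\omega}}$, the transform of Eq 3.

Put $v=|1+i\omega|^{1/2}$. Since $\sinh(\operatorname{Re}\zeta/2)\ge\operatorname{Re}\sinh(\zeta/2)\ge hv/3$, we have $e^{\operatorname{Re}\zeta/2}\ge1+hv/3$. For small $h$, it follows that

$$|\widehat J_j(\omega)|\le4Qe^{-j\operatorname{Re}\zeta}\le4Q(1+hv/3)^{-2j}\le4Q(1+xv/6)^{-4}.$$

The last expression is integrable in $\omega$. Dominated convergence and Fourier inversion give $J_j\to J_x$ uniformly in time. Fix $h$ and $\beta$ so that the finitely many strict inequalities persist, and apply Lemma 3 with and without inhibition.

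The other two constructions already use finite chains and exponential currents. Their inequalities are strict, provided the amplitude in the second differs from every $A_j^*$. Lemma 3 applies to them directly. $\square$

## Discussion

### Inactivation kinetics limit the number of switches

In the reduced model, delaying charge by a time $s$ costs a factor $e^{-s/\tau_m}$ through leak. Over the same time, a component of $I_A$ falls by $e^{-s/\tau_b}$. Delay can therefore help only if $\tau_b<\tau_m$.

On the uniform cable this comparison becomes an exact count. To produce $k$ divisive bands apart from the proximal one, $k$ fast components are necessary. They are also sufficient, whatever the positions and widths of the bands. Inhibition is what reveals these bands, since in each construction the subtractive sites respond once it is removed.

### Relation to previous works

The classification by isolated events, the role of the inhibitory minimum $\sigma_*$, and the observation that input location affects the switch are due to Goldwyn et al. [2]. Our results do not conflict with their simulations, which used slow inactivation.

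The attenuation and broadening of distal inputs are classical [8]. The idea that $I_A$ can reject brief inputs while admitting prolonged ones comes from Schoppa and Westbrook [9], who compared AMPA and NMDA receptor inputs. Here the synapses are identical, and the differences in time course are supplied by the dendrite.

Other ways of overcoming attenuation include scaling synapses with distance [10], analyzed mathematically in [11]. Nonmonotonic effects of location have been measured in active dendrites [12] and seen in detailed simulations [13]. We know of no earlier sharp count of such reversals, or of a construction that prescribes their positions using somatic currents alone.

Lemmas 1 and 2 are versions of classical facts about interpolating completely monotone functions by exponential sums [5, 14]. They become applicable because the envelope of the cable responses is such a function (Eq 6). The fixed-point argument then converts control of crossing times into control of dendritic positions.

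### Implications and limitations

The results suggest that modulating inactivation could change *which* dendritic inputs survive inhibition, without any change at the synapses. They establish what the mechanism can do mathematically, and do not show that multiple bands occur at physiological parameters. The conductance-based examples use large conductances, a steep inactivation curve close to the inhibitory reversal potential, and synaptic currents that do not saturate. The taper in Theorem 4 is also extreme.

The upper bounds in Theorems 1 and 2 are proved for the reduced model only. All of our results concern spike initiation by isolated events, and we have not analyzed recovery or firing rate curves at finite input rates. It remains open how many bands survive with measured inactivation curves and saturating synapses.
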